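\documentclass[12pt]{article}
\usepackage[left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand*{\m}{\boldsymbol{\mu}}
\newcommand*{\E}{\operatorname{E}}
\newcommand*{\PP}{\operatorname{P}}
\newcommand*{\var}{\operatorname{var}}
\newcommand*{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On Fixed Means, Selection Bias, and Tweedie's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many effect-sizes are estimated and then ranked, the estimate at a given rank is biased. Simon and Simon (2013) showed that this bias converges to the Bayesian correction in Tweedie's formula when the means are sampled from a bounded prior, and conjectured the same for fixed means. We prove their conjecture through a finite-sample bound that holds for every mean vector and every rank, and that is sharp, logarithmic factor included. For bounded means the agreement is uniform over ranks, up to the most extreme. We also find the price of correcting by rank: for $p$ means in an interval of length $R$, the worst-case excess total risk of their oracle over the Tweedie oracle has exact order $\log\log p+R\min\{R^2,\log(1+p/R)\}$. Finally, we identify the limit of their first-order bootstrap and extend the equivalence to correlated statistics.
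\end{abstract}

\section{Introduction}

A high-throughput study typically ends with a ranked list of estimated effects. A feature reaches the top of the list partly because its effect is large and partly because its noise is, so the reported effect-sizes need to be adjusted.

The best known adjustment comes from empirical Bayes \citep{robbins1956}. If the means are drawn from a prior, Tweedie's formula gives the correction in terms of the marginal density of the statistics. \citet{efron2011} proposed it as a remedy for selection bias, and \citet{jiang2009} and \citet{brown2009} showed how well it can be estimated.

\citet{simon2013} gave a frequentist alternative. They defined the bias at rank $k$ as the expected error of the $k$-th order statistic, showed that an oracle subtracting this bias dominates the naive estimate, and proposed a bootstrap to imitate the oracle. Their theorem says that, for means sampled independently from a prior with bounded support, the bias at a fixed interior quantile converges to Tweedie's correction. It has no rate, and it covers neither fixed means nor extreme ranks. They conjectured that for fixed means the limiting empirical distribution can play the part of the prior.

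We know of no later proof of this conjecture. The closest work is that of \citet{tan2014}, who studied the same bias under dependence, with exact results for equicorrelated statistics and limits for widely separated clusters. The mean attached to a rank is a concomitant of an order statistic; see \citet{yang1977} for identically distributed pairs and \citet{eryilmaz2005} for exact distributions and stochastic comparisons in the general independent case. In survey sampling, \citet{rosen2000} approximated the probability that one of many non-identical variables falls among the $k$ smallest, whereas we need the much smaller probability that its rank is exactly $k$. In compound decision theory, \citet{greenshtein2009} and \citet{liang2025} bounded the gain of the best permutation-invariant rule over the Tweedie oracle. Their results bound the risk of the rank-based oracle from below, but not from above.

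In this paper we bound the difference between the two biases at every rank, for arbitrary fixed or independent random means, and show that the bound is attained. The conjecture follows for every limiting distribution. We then treat the extreme ranks, determine the exact worst-case order of the difference in risk between the two oracles, and show that the first-order bootstrap converges to the wrong limit. All proofs are in the appendix.

\section{Selection Bias}

We observe
\[
z_i=\mu_i+\epsilon_i,\qquad \epsilon_i\sim N(0,1),\qquad \mu_i\sim\nu_i,\qquad i=1,\ldots,p,
\]
where all the $\mu_i$ and $\epsilon_i$ are independent and the $\nu_i$ are arbitrary probability measures. We speak of \emph{fixed means} when each $\nu_i$ is a point mass, and then write $\m$ for the mean vector. The Bayesian model has $\nu_1=\cdots=\nu_p$.

Let $z_{(1)}<\cdots<z_{(p)}$ be the order statistics, with indices $i(1),\ldots,i(p)$. The selection bias and oracle estimate of \citet{simon2013} are
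\[
\beta_k=\E\left[z_{(k)}-\mu_{i(k)}\right],\qquad \tilde\mu_{i(k)}=z_{(k)}-\beta_k .
\]
Since $\beta_k=\E\epsilon_{i(k)}$, the bias is finite without any moment assumption. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{Empirical Bayes}

For a prior $G$, let $f_G(x)=\int\phi(x-\theta)\,dG(\theta)$, with distribution function $F_G$. By Tweedie's formula the Bayesian bias at the point $x$, and at the quantile $t$, is
\[
b_G(x)=x-\E_G[\mu\mid z=x]=-\frac{f_G'(x)}{f_G(x)},\qquad B_G(t)=b_G\left(F_G^{-1}(t)\right).
\]
Our working prior is $G_p=p^{-1}\sum_i\nu_i$, which for fixed means is their empirical distribution. For this prior we drop the subscripts and write $f,F,b$. With $F_i$ the distribution function of $z_i$, put
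\[
\Lambda=pF=\sum_iF_i,\qquad \lambda=pf,\qquad v=\sum_iF_i(1-F_i).
\]
Thus $\Lambda(x)$ and $v(x)$ are the mean and variance of the number of statistics below $x$. If a feature is picked at random and its statistic equals $x$, the posterior law of its index and mean is
\[
\Pi_x(i,d\theta)=\phi(x-\theta)\,\nu_i(d\theta)/\lambda(x).
\]

\subsection{Reconciling the Two Biases}

To rank $k$ we attach
\[
q_k=F^{-1}\left(\frac{k-1/2}{p}\right),\qquad \sigma_k^2=\frac{v(q_k)}{\lambda(q_k)^2},\qquad \ell_k=\log\frac{e}{f(q_k)} .
\]
The first two are the usual approximate center and variance of $z_{(k)}$. The third measures how thin the data are there.

\begin{theorem}\label{thm:main}
(a) For all $p$, all $\nu_1,\ldots,\nu_p$ and all $k\le p$,
\[
\left|\beta_k-b(q_k)\right|\le C\ell_k^{3/2}\sigma_k^2,\qquad
d_{\mathrm{TV}}\left(\operatorname{Law}\left(i(k),\mu_{i(k)}\right),\,\Pi_{q_k}\right)\le C\ell_k\sigma_k^2 .
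\]
For fixed means, $\sigma_k^2\le C/\{pf(q_k)\}$.

(b) For every $a\ge C$ and $p\ge Ca^2e^{a^2/2}$ there are fixed means and a rank $k$, with $f(q_k)\asymp e^{-a^2/2}$ and $\sigma_k^2\asymp1/\{pf(q_k)\}$, for which both displayed inequalities hold in reverse with $c$ in place of $C$.
\end{theorem}

The second inequality says that the whole sampling distribution of the selected mean is close to a posterior distribution, even when the means are not random. The first settles the conjecture.

\begin{corollary}\label{cor:conj}
Suppose $G_p$ converges weakly to a probability measure $G$, and $k/p\to t\in(0,1)$. Then
\[
\beta_k=b(q_k)+O(1/p)\qquad\text{and}\qquad\beta_k\to B_G(t).
\]
If the means are sampled independently from any prior $G$, then $\beta_{\lfloor tp\rfloor}=B_G(t)+O(1/p)$.
\end{corollary}

The last statement is the theorem of \citet{simon2013}, with its support condition removed and a rate added. Taking $a$ fixed in Theorem~\ref{thm:main}(b) shows that the $1/p$ in the first statement cannot be improved.

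\subsection{Extreme Ranks}

The bound in Theorem~\ref{thm:main} need not be small for the first or last few ranks, which are often the ones reported. Under a bounded support assumption the equivalence holds there too.

\begin{theorem}\label{thm:extreme}
If $p\ge2$ and every $\nu_i$ is supported in $[0,R]$, then
\[
\max_{1\le k\le p}\left|\beta_k-b(q_k)\right|\le\frac{C_R}{\sqrt{\log p}},
\]
where $C_R$ depends only on $R$.
\end{theorem}

This rate is attained when all means are zero. In that case the classical expansion of the expected normal maximum gives $\beta_p-b(q_p)=\E z_{(p)}-q_p\sim(\gamma-\log2)/\sqrt{2\log p}$, where $\gamma$ is Euler's constant.

\subsection{Comparing the Oracles}

Now fix the means. The Tweedie oracle $\mu_i^*=z_i-b(z_i)$ has the smallest total risk among rules that apply one function to each $z_i$. We compare it with the rank-based oracle through
\[
D(\m)=\E\|\tilde\m-\m^*\|^2,\qquad \Delta(\m)=\E\|\tilde\m-\m\|^2-\E\|\m^*-\m\|^2 .
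\]
These are totals over all features; on this scale the naive estimate has risk $p$.

\begin{theorem}\label{thm:risk}
(a) For every $\m\in\mathbb R^p$,
\[
D(\m)+|\Delta(\m)|\le CH(\m),\qquad H(\m)=\int\log\Big(1+\sum_ie^{-(x-\mu_i)^2/4}\Big)dx .
\]
(b) For all $p\ge3$ and $R>0$, the suprema of $D$, of $\Delta$ and of $|\Delta|$ over $[0,R]^p$ are each
\[
\asymp\ \log\log p+R\min\left\{R^2,\ \log(1+p/R)\right\}.
\]
\end{theorem}

So the two oracles have asymptotically the same risk per feature, uniformly over $[0,R]^p$, if and only if $R=o(p)$. For bounded means the total cost of correcting by rank is at most of order $\log\log p$. When all means are equal this cost is $\sum_k\var z_{(k)}$, whose order $\log\log p$ is known \citep{bobkov2019}.

Part (a) also covers clustered means. The functional $H$ is subadditive over groups of means, and $n$ means in a unit interval contribute at most $C\log^{3/2}(1+n)$. Hence $K$ such clusters cost at most $CK\log^{3/2}(1+p)$, however far apart they are.

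\subsection{Estimating the Bias}

The first-order bootstrap of \citet{simon2013}, without Monte Carlo error, takes $\hat\beta_k$ to be the bias $\beta_k$ computed at the fixed mean vector $z$. They observed that it tends to correct too little. Corollary~\ref{cor:conj} gives its limit.

\begin{corollary}\label{cor:boot}
Suppose $G_p\to G$ weakly and $k/p\to t\in(0,1)$. Then $\hat\beta_k\to B_{G*N(0,1)}(t)$ in probability. For every $G$, this differs from $B_G(t)$ on some interval of values of $t$.
\end{corollary}

Under the global null, for example, the limit is $\Phi^{-1}(t)/\sqrt2$ and the target is $\Phi^{-1}(t)$. At each fixed quantile the corrected estimate keeps a fraction $1-2^{-1/2}$ of the naive error. The square of this fraction is $0.086$, close to the relative mean squared error of $0.10$ in their Table~1.

\section{Extensions to Correlated Statistics}

The equivalence does not require independent noise.

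\begin{theorem}\label{thm:dep}
Let $z\sim N(\m,\Sigma)$ with fixed means, $G_p\to G$ weakly and $k/p\to t\in(0,1)$. Suppose that $\Sigma$ has unit diagonal, that its smallest eigenvalue is bounded away from zero, and that $p^{-2}\sum_{i,j}|\Sigma_{ij}|=o(1/\log p)$. Then $\beta_k\to B_G(t)$.
\end{theorem}

This covers all correlation matrices with eigenvalues bounded away from zero and infinity. Some restriction on the correlations is needed: under the global null, equicorrelation $r$ multiplies every $\beta_k$ by $\sqrt{1-r}$ \citep[Lemma~4.3]{tan2014}.

\section{Discussion}

For the purpose of correcting selection bias, the empirical distribution of fixed means can be treated as a prior. Theorem~\ref{thm:main} gives the error of doing so at one rank, and Theorem~\ref{thm:risk} gives the total error. In both, the hard case is a small cluster of means lying in the tail of a much larger one. There Tweedie's correction changes quickly, while the rank locates a statistic only roughly.

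When $R=o(p)$, the frequentist and empirical Bayes methods are therefore aiming at the same oracle. By Corollary~\ref{cor:boot}, the first-order bootstrap misses it by an amount that more features will not remove. We have not optimized constants or analyzed the second-order bootstrap, and under dependence we have proved a limit but no rate.

\section{Appendix}

Write $\av{g}_x$ for the integral of $g(i,\theta)$ against $\Pi_x$, omitting $x$ when it is clear. Let $m(x)=\av{\theta}_x=x-b(x)$ and $V(x)=\av{(\theta-m)^2}_x$. Differentiation gives
\begin{equation}\label{eq:diff}
\frac{d}{dx}\av{g}_x=\av{\partial_xg+(\theta-m)g}_x,\qquad m'=V,\qquad\lambda'=-b\lambda,\qquad|v'|\le\lambda .
\end{equation}
Also $v\le\min(\Lambda,p-\Lambda)$. Mills' ratio gives $\Phi(s)\Phi(-s)\asymp\phi(s)/(1+|s|)$. With the concavity of $u(1-u)$ and Jensen's inequality, this yields
\begin{equation}\label{eq:mills}
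\frac v\lambda\ge\frac{c}{1+\av{|x-\theta|}},\qquad\text{and for fixed means}\qquad\frac v\lambda\le C\av{\frac1{1+|x-\theta|}}\le C .
\end{equation}

Let $N(x)=\#\{j:z_j\le x\}$, and let $N^{-i}(x)$ be this count without feature $i$. Put
\[
u_k=k-\tfrac12,\qquad U_k=\Lambda(z_{(k)}),\qquad A_{ik}(x)=\PP\left(N^{-i}(x)=k-1\right).
\]
The joint law of $(z_{(k)},i(k),\mu_{i(k)})$ is $\lambda(x)A_{ik}(x)\,\Pi_x(i,d\theta)\,dx$. So $U_k$ has density $\av{A_{ik}}_x$ at $\Lambda(x)$. Given $z_{(k)}=x$, the pair $(i(k),\mu_{i(k)})$ has density $W_{ik}=A_{ik}/\av{A_{ik}}$ with respect to $\Pi_x$. ``By reflection'' means by applying a statement to $-z_1,\ldots,-z_p$.

\subsection{Three Lemmas on Ranks}

For identically distributed statistics, inequality \eqref{eq:poincare} below is a version of the Wasserstein bound of \citet{bobkov2019} in terms of their functional $J_2$.

\begin{lemma}\label{lem:interlace}
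For all $k$ and $x$,
\begin{equation}\label{eq:interlace}
\E\left(U_k-\Lambda(x)\right)_+\le\E\left(k-N(x)\right)_+,\qquad|\E U_k-u_k|\le\tfrac12 .
\end{equation}
For every locally Lipschitz function $h$,
\begin{equation}\label{eq:poincare}
\sum_k\E\left(h(z_{(k)})-h(q_k)\right)^2\le4\int h'^2\,\frac v\lambda\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Let $z^{-i}_{(k)}$ be the $k$-th smallest statistic other than $z_i$, or $+\infty$ if $k=p$. It is at least $z_{(k)}$ and is independent of $z_i$. Moreover $z_i<z^{-i}_{(k)}$ exactly when $z_i$ has rank at most $k$. Hence
\[
\E(U_k-\Lambda(x))_+=\sum_i\E\left(F_i(z_{(k)})-F_i(x)\right)_+\le\sum_i\PP\left(x<z_i<z^{-i}_{(k)}\right)=\E(k-N(x))_+ .
\]
Letting $x\to-\infty$ gives $\E U_k\le k$, and reflection gives $\E U_k\ge k-1$.

By Cauchy--Schwarz, $(h(z_{(k)})-h(q_k))^2$ is at most $|U_k-u_k|$ times the integral of $h'^2/\lambda$ between $q_k$ and $z_{(k)}$. It therefore suffices to show, for each $x$, that
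\[
\sum_k\E\left[|U_k-u_k|;\ x\text{ lies strictly between }q_k\text{ and }z_{(k)}\right]\le4v(x).
\]
Write $N=N(x)$ and $\Lambda=\Lambda(x)$. If $q_k<x$, that is if $k<\Lambda+1/2$, the $k$-th term is
\[
\E(U_k-\Lambda)_++(\Lambda-u_k)\PP(N<k)\le\E\left[\Lambda-N+\tfrac12;\ N<k\right].
\]
There is no integer $k$ with $N<k<\Lambda+1/2$ unless $\Lambda-N>1/2$, and then there are at most $\Lambda-N+1/2\le2(\Lambda-N)$ of them. So these terms sum to at most $4\E(\Lambda-N)_+^2$. By reflection the other terms sum to at most $4\E(N-\Lambda)_+^2$.
\end{proof}

The next expansion is in the spirit of those of \citet{hajek1964} for rejective sampling. We use a theorem of \citet{darroch1964}: if a sum of independent Bernoulli variables takes the values $k-1$ and $k$ with the same positive probability, then these are its modes and its mean lies in $[k-1,k]$. Combining it with exponential tilting to estimate ratios of probabilities follows \citet{pitman1997}.

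\begin{lemma}\label{lem:ratio}
Fix $x$ and $k$. Let $y=\Lambda(x)-u_k$, $d=|y|+2$ and $\omega(x)=\min\{\max_jF_j(x),\max_j(1-F_j(x))\}$. If $d\le v(x)/4$, then for every $i$, with universal constants,
\[
W_{ik}=1+\left(F_i-\av{F_i}\right)\frac yv+O\left(\frac1v+\frac{y^2}{v^2}\right),\qquad|W_{ik}-1|\le\frac{C\omega d}{v}.
\]
\end{lemma}

\begin{proof}
We have $v\ge8$, and $k<p$ because $p-u_k\ge v-|y|\ge2$. Define $\tau$ by $e^{-\tau}=A_{i,k+1}/A_{ik}$, and let
\[
M(s)=\sum_{j=1}^p\frac{F_je^s}{1-F_j+F_je^s}.
\]
After tilting by $e^{\tau N^{-i}}$, the count $N^{-i}$ is still a sum of independent Bernoulli variables, and it takes the values $k-1$ and $k$ with equal probability. Its mean is $M(\tau)$ without the $i$-th term. Darroch's theorem gives $M(\tau)\in[k-1,k+1]$, so
\[
|M(\tau)-M(0)+y|\le3/2 .
\]
Now $M'(0)=v$ and $|M''|\le M'$, so $ve^{-|s|}\le M'(s)\le ve^{|s|}$. It follows that $v(1-e^{-|\tau|})\le d$, and thus $|\tau|\le2d/v\le1/2$. Taylor's formula for $M$ then gives $\tau=-y/v+O(1/v+y^2/v^2)$.

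Since $\PP(N=k)=F_iA_{ik}+(1-F_i)A_{i,k+1}$,
\[
\frac{A_{ik}}{\PP(N=k)}=\frac1{1+(1-F_i)(e^{-\tau}-1)}=1+(1-F_i)\{\tau+O(\tau^2)\}.
\]
This ratio lies in $[e^{-1/2},e^{1/2}]$. Although $\tau$ depends on $i$, our estimates of it do not. Dividing the ratio by its $\Pi_x$-average gives the expansion, and gives $|W_{ik}-1|\le C\max_j(1-F_j)\,d/v$. Reflection gives the same bound with $\max_jF_j$.
\end{proof}

\begin{lemma}\label{lem:spread}
Suppose $v_0=v(q_k)\ge36$, and let $I_k=\{x:|\Lambda(x)-u_k|\le3\sqrt{v_0}\}$. If $h$ is continuously differentiable and $|h'|\ge\kappa\lambda$ on $I_k$ for some $\kappa>0$, then for every real $s$,
\[
\E\left[(h(z_{(k)})-s)^2;\ z_{(k)}\in I_k\right]\ge c\kappa^2v_0 .
\]
\end{lemma}

\begin{proof}
On $I_k$ we have $v_0/2\le v\le3v_0/2$, because $|v'|\le\lambda$. Chebyshev's inequality for $N$ at the two endpoints gives $\PP(z_{(k)}\in I_k)\ge2/3$. The characteristic function of $N^{-i}(x)$ at $u$ has modulus at most $\exp\{-(v-1/4)(1-\cos u)\}$. Fourier inversion therefore gives $A_{ik}\le C/\sqrt{v_0}$ on $I_k$. Since $h$ is monotone on $I_k$,
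\[
\PP\left(z_{(k)}\in I_k,\ |h(z_{(k)})-s|\le r\right)\le\frac{Cr}{\kappa\sqrt{v_0}} .
\]
Choose $r$ so that the right side equals $1/3$.
\end{proof}

\subsection{The Bias at One Rank}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The bound on $\sigma_k^2$ is in \eqref{eq:mills}. For the rest, put
\[
q=q_k,\quad\lambda_0=\lambda(q),\quad v_0=v(q),\quad L=\sqrt{\ell_k}>1,\quad\delta=L/\lambda_0,\quad\eta=\delta^2v_0=\ell_k\sigma_k^2 .
\]

\emph{Step 1: local estimates.} We bound posterior moments by Jensen's inequality, as in \citet{jiang2009}. We have $\langle e^{(q-\theta)^2/2}\rangle_q=1/\{\sqrt{2\pi}f(q)\}\le e^{L^2}$, so $\langle e^{(q-\theta)^2/(2L^2)}\rangle_q\le e$. For $|x-q|\le1/L$,
\[
e^{-1/2-|q-\theta|/L}\le\frac{\phi(x-\theta)}{\phi(q-\theta)}\le e^{|q-\theta|/L}.
\]
Consequently
\begin{equation}\label{eq:local}
\lambda(x)\asymp\lambda_0\quad\text{and}\quad\av{|x-\theta|^3}_x\le CL^3\qquad\text{for }|x-q|\le1/L .
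\end{equation}
In particular $|b|\le CL$ on this interval. By \eqref{eq:mills}, $1/v_0\le C\delta$, and hence $\delta\le C\eta$.

From $v_0\le p$ and $\lambda_0=pe^{1-L^2}$ we get $\eta\le e^{3L^2}/p$. Thus
\begin{equation}\label{eq:crude}
\E\epsilon_{i(k)}^2\le\E\max_i\epsilon_i^2\le C\log(2p)\le C\{L^2+\log_+(1/\eta)\}.
\end{equation}
Let $\eta_0$ be a small universal constant. If $\eta\ge\eta_0$, then $|\beta_k|+|b(q)|\le CL$ and both claims follow. We may therefore assume $\eta<\eta_0$, so that $v_0$ and $1/\delta$ are large.

\emph{Step 2: a window.} Let $w=c_1/\delta$ and $I=\{x:|\Lambda(x)-u_k|\le w\}$. By Step 1 we can choose the universal constant $c_1$ so that $I\subset[q-1/L,q+1/L]$ and $w\le v_0/10$. Then $|v-v_0|\le v_0/10$ on $I$. Since $v_0/w^2=\eta/c_1^2$, we can next choose $\eta_0$ so that $v_0\ge36$ and $3\sqrt{v_0}\le w$. Lemma~\ref{lem:ratio} then applies throughout $I$.

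Let $Y=U_k-u_k$ and $\mathcal E=\{|Y|\le w\}$. Bernstein's inequality for $N(x)$, at the points where $\Lambda(x)=u_k\pm s$, gives $\PP(|Y|>s)\le2e^{-s^2/(3v_0)}$ for $0\le s\le w$. Therefore
\[
\PP(\mathcal E^c)\le2e^{-c/\eta},\qquad\E[Y^2;\mathcal E]\le6v_0 .
\]
Let $x_+$ be the right endpoint of $I$, so that $\Lambda(x_+)\ge k$. By \eqref{eq:interlace} and Cauchy--Schwarz,
\[
\E(Y-w)_+\le\E(k-N(x_+))_+\le\{v(x_+)\PP(Y>w)\}^{1/2}\le Cwe^{-c/\eta}.
\]
The same holds for $-Y$ by reflection, so $\E[|Y|;\mathcal E^c]\le Cwe^{-c/\eta}$. As $|\E Y|\le1/2$,
\[
|\E[Y;\mathcal E]|\le\tfrac12+Cwe^{-c/\eta}.
\]

\emph{Step 3: expansion.} Let $g(x,i,\theta)$ be either $(x-\theta)/L$ or a measurable function of $(i,\theta)$ bounded by one. Put
\[
\psi(x)=\av{g}_x,\qquad\chi(x)=\av{g\,(F_i-\av{F_i})}_x/v(x).
\]
By \eqref{eq:diff}, $\psi'=\partial_xg+\av{(\theta-m)g}$ and $\psi''=\av{\{(\theta-m)^2-V\}g}$. On $I$, \eqref{eq:local} and H\"older's inequality give $|\psi|\le C$, $|\psi'|\le CL$ and $|\psi''|\le CL^2$. In the same way $|v\chi|\le C$ and $|(v\chi)'|\le CL$. Let a dot denote differentiation with respect to $y=\Lambda(x)-u_k$, so that $\dot\psi=\psi'/\lambda$, $\ddot\psi=(\psi''+b\psi')/\lambda^2$ and $|\dot v|\le1$. Using $1/v_0\le C\delta$, we find on $I$ that
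\[
|\dot\psi|+|\chi|\le C\delta,\qquad|\ddot\psi|\le C\delta^2,\qquad|\dot\chi|\le C\delta/v_0 .
\]
Let $T(x)=\psi(x)-\psi(q)-\dot\psi(q)y$. For $x\in I$ this equals $\frac12\ddot\psi(\tilde x)y^2$ for some $\tilde x\in I$. By Lemma~\ref{lem:ratio},
\begin{align*}
\av{gW_{ik}}_x&=\psi(x)+\chi(x)y+O\left(1/v_0+y^2/v_0^2\right)\\
&=\psi(q)+\{\dot\psi(q)+\chi(q)\}y+T(x)+O\left(\delta+\delta y^2/v_0\right).
\end{align*}
Take the expectation over $\mathcal E$ and use Step 2. The contribution of $\mathcal E^c$ is $O(e^{-c/\eta})$ by Cauchy--Schwarz and \eqref{eq:crude}. We obtain
\begin{equation}\label{eq:expansion}
\E g\left(z_{(k)},i(k),\mu_{i(k)}\right)=\av{g}_q+\E\left[T(z_{(k)});\mathcal E\right]+O\left(\delta+e^{-c/\eta}\right).
\end{equation}
The middle term is $O(\delta^2v_0)=O(\eta)$, and so is the last. The two choices of $g$ give the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
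A \emph{block} of size $n_0$ consists of $n=\lceil n_0e^{-a^2/2}\rceil$ means at $0$ and $n_0-n$ means at $-a$. Take a single block of size $p$. By hypothesis, $a$ and $n/a^2$ are as large as we wish.

Let $\pi(x)$ be the posterior probability of $-a$. Its odds are $\{(n_0-n)/n\}e^{-a^2/2-ax}$, which lie in $[2,e^7]$ on $J=[-7/a,-1/a]$. Using $n\Phi(x)\Phi(-x)\le v\le C\lambda$, we have on $J$
\begin{equation}\label{eq:block}
\tfrac23\le\pi\le1-c,\qquad\lambda\asymp v\asymp n .
\end{equation}
So we can choose $k$ with $q_k\in[-5/a,-3/a]$. For this rank $f(q_k)\asymp e^{-a^2/2}$, $\sigma_k^2\asymp1/n$ and $a/2\le L\le a$. Also $\eta\asymp a^2/n$ is small, and $I\subset J$.

Since $b=x+a\pi$ and $\pi'=-a\pi(1-\pi)$, on $J$ we have
\[
\lambda^2\ddot\pi=a^2\pi(1-\pi)(1-3\pi-x/a)\le-ca^2,\qquad\lambda^2\ddot b=b+a\lambda^2\ddot\pi\le-ca^3 .
\]
Thus $\ddot\psi\le-ca^2/n^2$ on $I$, both for $g=1\{\theta=-a\}$ and for $g=(x-\theta)/L$. As $I_k\subset I$, Lemma~\ref{lem:spread} with $h=\Lambda$ gives $\E[Y^2;\mathcal E]\ge cn$. The middle term of \eqref{eq:expansion} is therefore at most $-c\eta$. The last term is $O(\eta/a+\eta^2)$, which is less than half as large in absolute value once $a$ and $n/a^2$ are large enough.
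\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
Weak convergence gives $(F,f,f')\to(F_G,f_G,f_G')$ pointwise. The convergence is locally uniform because these functions are uniformly Lipschitz. Since $f_G>0$, we get $q_k\to F_G^{-1}(t)$ and $b(q_k)\to B_G(t)$, while $\ell_k=O(1)$ and $\sigma_k^2\le1/\{4pf(q_k)^2\}=O(1/p)$. Apply Theorem~\ref{thm:main}. In the Bayesian model $b(q_k)=B_G(u_k/p)$, and $B_G$ is smooth on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extreme}]
In this proof constants may depend on $R$. We have $\Phi(x-R)\le F_i(x)\le\Phi(x)$, so $0\le q_k-\Phi^{-1}(u_k/p)\le R$. For bounded $p$, both $\beta_k$ and $b(q_k)$ are bounded, so we may take $p$ large. By reflection we may take $u_k\le p/2$.

Because $\phi/\Phi$ is decreasing and the means are nonnegative,
\begin{equation}\label{eq:hazard}
\lambda(x)/\Lambda(x)\ge\phi(x)/\Phi(x)\ge-x .
\end{equation}
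Hence $\lambda(q_k)\ge ck\sqrt{\log(ep/k)}$ and $\ell_k\le C\log(ep/k)$. Since $v(q_k)\le k$, Theorem~\ref{thm:main} gives $|\beta_k-b(q_k)|\le C\sqrt{\log(ep/k)}/k$. This suffices when $k\ge\log p$.

Let $k<\log p$. We have $\av{m-\theta}=0$ and $A_{ik}-\PP(N=k-1)=F_i(A_{ik}-A_{i,k-1})$, where $A_{i0}=0$. So
\[
\left|\beta_k-\E b(z_{(k)})\right|=\left|\int\lambda\av{(m-\theta)F_i(A_{ik}-A_{i,k-1})}dx\right|\le2R\,\E\Phi(z_{(k)}).
\]
Cauchy--Schwarz gives $\Phi(x)\le e^{R^2/2}\Phi(x-R)^{1/2}\le C\sqrt{\Lambda(x)/p}$. As $\E U_k\le k$, the last display is at most $C\sqrt{k/p}$.

Since $|b'|\le1+R^2$, it remains to show that $\E|z_{(k)}-q_k|\le C/\sqrt{\log p}$. Let $x_0=-\sqrt{\log p}$. For large $p$ we have $\Lambda(x_0)\ge p^{1/3}$, so $q_k\le x_0$ and $\PP(z_{(k)}>x_0)\le kp^{-1/3}$. That event contributes a negligible amount, because $\E(z_{(k)}-q_k)^2\le C\log p$. On its complement, \eqref{eq:hazard} gives
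\[
|z_{(k)}-q_k|\le|\log(U_k/u_k)|/\sqrt{\log p}.
\]
Finally $\E U_k/u_k\le2$, and Markov's inequality for $N$ gives $\PP(U_k\le su_k)\le s$ for $0<s<1$. Thus $\E|\log(U_k/u_k)|\le3$.
\end{proof}

\subsection{The Risk of the Oracle}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
\emph{Step 1: a reduction.} Define $\xi_k(x)=\E[\mu_{i(k)}\mid z_{(k)}=x]-m(x)$, and
\[
S=\sum_k\var b(z_{(k)}),\qquad X=\sum_k\E\xi_k(z_{(k)})^2 .
\]
We have $\tilde\mu_{i(k)}-\mu^*_{i(k)}=b(z_{(k)})-\beta_k$ and $\beta_k=\E b(z_{(k)})-\E\xi_k(z_{(k)})$. Expanding the square gives $\Delta=D-2\sum_k\E[(b(z_{(k)})-\beta_k)\xi_k(z_{(k)})]$. Therefore
\begin{equation}\label{eq:reduce}
S\le D\le S+X,\qquad|\Delta-D|\le2\sqrt{DX}.
\end{equation}
In particular $D+|\Delta|\le C(S+X)$. Centering $b(z_{(k)})$ at $h(q_k)$ and using \eqref{eq:poincare}, we get for any locally Lipschitz $h$
\begin{equation}\label{eq:S}
S\le2\int(b-h)^2\lambda\,dx+8\int h'^2\,\frac v\lambda\,dx .
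\end{equation}

Next, $X=\int\lambda\sum_k\av{A_{ik}}\xi_k^2\,dx$, where $\xi_k=\av{(\theta-m)(W_{ik}-1)}$. Fix $x$ and let $d_k=|\Lambda-u_k|+2$. For each $i$, the sequence $(A_{ik})_k$ is the law of $N^{-i}+1$, and $d_{N^{-i}+1}\le|N-\Lambda|+5/2$.

Ranks with $d_k\le v/4$ exist only if $v\ge8$. For them Lemma~\ref{lem:ratio} gives $\xi_k^2\le CV\omega^2d_k^2/v^2$, so they contribute at most $CV\omega^2/(1+v)$ to the sum over $k$. For the other ranks, Cauchy--Schwarz gives $\av{A_{ik}}\xi_k^2\le\av{(\theta-m)^2A_{ik}}$. They contribute at most $V\PP(|N-\Lambda|+5/2>v/4)\le CVe^{-cv}$, by Bernstein's inequality. Thus
\begin{equation}\label{eq:X}
X\le C\int\lambda V\left(\frac{\omega^2}{1+v}+e^{-cv}\right)dx\le C\int\frac{\lambda V}{1+v}\,dx .
\end{equation}

\emph{Step 2: part (a).} Put
\[
\tilde\lambda(x)=\sum_ie^{-(x-\mu_i)^2/4},\qquad\Gamma=\log(1+\tilde\lambda),\qquad\alpha=\frac\lambda{1+\lambda},\qquad Q=\av{(x-\theta)^2}.
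\]
Then $H=\int\Gamma$, $Q=V+b^2$ and $\alpha\le\min(1,\lambda,\Gamma)$. By Jensen's inequality,
\begin{equation}\label{eq:Q}
Q\le4\log\av{e^{(x-\theta)^2/4}}\le4\log(1+\tilde\lambda/\lambda).
\end{equation}
Since $s\log(1+\tilde\lambda/s)$ increases with $s$, it follows that $\min(1,\lambda)Q\le4\Gamma$. The function $\Gamma(x)+x^2/4$ is the logarithm of a sum of log-convex functions, so $\Gamma''\ge-1/2$ and
\[
\int\Gamma'^2=-\int\Gamma\Gamma''\le H/2 .
\]
Boundary terms vanish here and below by Gaussian decay.

Take $h=\alpha b=-\lambda'/(1+\lambda)$, a smooth form of the regularized score of \citet{jiang2009}. Then $h^2$ and $(b-h)^2\lambda$ are both at most $\alpha Q\le4\Gamma$. From $\lambda''=\lambda(Q-1)$ we get $h'=\alpha-\kappa$, where $\kappa=\alpha Q-\alpha^2b^2$ satisfies $\alpha V\le\kappa\le4\Gamma$. Integration by parts and Cauchy--Schwarz give
\[
\int\kappa=\int\alpha\le H,\qquad\int\kappa\Gamma=\int\alpha\Gamma+\int h\Gamma'\le3H .
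\]
So $\int h'^2\le\int(\alpha^2+\kappa^2)\le13H$. By \eqref{eq:S} and \eqref{eq:mills}, $S\le CH$.

Also $\lambda/(1+v)\le C\alpha(1+\Gamma)$. This is immediate where $\lambda\le1$, and follows from \eqref{eq:mills} and $Q\le4\Gamma$ where $\lambda>1$. By \eqref{eq:X}, $X\le C\int\kappa(1+\Gamma)\le CH$. This proves (a).

\emph{Step 3: the upper bound in (b).} Let $\m\in[0,R]^p$. Suppose first that $R\ge\sqrt{\log p}$. Since $\int\tilde\lambda=2\sqrt\pi\,p$, Jensen's inequality bounds the integral of $\Gamma$ over $[-3R,4R]$ by $7R\log(1+p/R)$. The rest of the integral is at most $Cpe^{-9R^2/4}\le C$. So (a) gives the bound $CR\log(1+p/R)$. If instead $R<\sqrt{\log p}$, then $R^2\le C\log(1+p/R)$. It therefore remains to prove, for all $R$, that
\[
S+X\le C(\log\log p+R^3).
\]

Let $s(x)$ be the distance from $x$ to $[0,R]$. We have $\int V=\int m'\le R$ and $V\le R^2$. Let $s_0=\sqrt{2\log p}$, and let $h$ equal $b$ on $\{s\le s_0\}$, extended continuously by constants. Then $|b-h|\le(s-s_0+R)1\{s>s_0\}$ and $s(z_i)\le|\epsilon_i|$. As $p\phi(s_0+u)\le\phi(u)$ for $u\ge0$, the first integral in \eqref{eq:S} is at most $C(1+R^2)$. By \eqref{eq:mills} and $b'=1-V$, the second is at most
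\[
C\int_{s\le s_0}\frac{1+V^2}{1+s}\,dx\le C\{R+\log(1+s_0)+R^3\}.
\]
This gives the required bound on $S$.

For $X$ we prove a little more: if $\rho\ge1$ and $Q\le\rho^2$ on $[0,R]$, then
\begin{equation}\label{eq:Xrho}
X\le C\rho(R+\rho).
\end{equation}
For $x<0$, the measure $\Pi_x$ is $\Pi_0$ tilted by the decreasing function $e^{x\theta}$, so $\av{\theta^2}_x\le\av{\theta^2}_0\le\rho^2$. With reflection and \eqref{eq:mills}, this shows that $V\le\rho^2$ and $\lambda/v\le C(\rho+s)$ everywhere. Also $\omega\le e^{-s^2/2}$. In the first bound of \eqref{eq:X}, the term with $\omega^2$ is therefore at most $C\rho\int V\le C\rho R$. So is the term with $e^{-cv}$, integrated over $[0,R]$. For $x<0$ we have $v\ge\Lambda/2$, so that region adds at most $\rho^2\int\lambda e^{-c\Lambda/2}dx\le C\rho^2$. The region $x>R$ is symmetric. This proves \eqref{eq:Xrho}, and the choice $\rho=1+R$ completes the upper bound.

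\emph{Step 4: the lower bound $\log\log p$.} If $\m=0$, then $D=\Delta=\sum_k\var z_{(k)}>0$. For $144\le k\le p/2$ we have $v(q_k)\ge k/4$, and $\lambda\le Ck\sqrt{\log(ep/k)}$ on $I_k$ by Mills' ratio. Lemma~\ref{lem:spread} gives $\var z_{(k)}\ge c/\{k\log(ep/k)\}$. Summing over $k$ gives $c\log\log p$ for large $p$, and positivity handles the finitely many other $p$.

\emph{Step 5: the other lower bound.} Let $\Psi=R\min\{R^2,\log(1+p/R)\}$, and let $a_0$ be a large universal constant. If $R<3a_0$ or $p<e^{a_0^2}$, then $\Psi\le\min(R^3,p)$ is bounded and Step 4 suffices. Otherwise set
\[
a=\max\left\{a_0,\ \min\left(R/3,\sqrt{\log(1+p/R)}\right)\right\},\qquad K=\left\lfloor\min\left\{\frac R{3a},\ pe^{-a^2}\right\}\right\rfloor .
\]
Both terms in the last minimum are at least one, so $Ka^3\ge\frac12\min\{Ra^2/3,\,pa^3e^{-a^2}\}$. We have $Ra^2\ge\Psi/9$. If $a=a_0$, then $pa^3e^{-a^2}$ is a constant multiple of $p$, and $p\ge\Psi$. If $a>a_0$, then $2\le e^{a^2}\le1+p/R$, so $pe^{-a^2}\ge R/2$. In either case $Ka^3$ is at least a constant multiple of $\Psi$. In the rest of this step, constants do not depend on $a_0$.

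Split the means into $K$ blocks, as in the proof of Theorem~\ref{thm:main}(b), of sizes $\lfloor p/K\rfloor$ or $\lceil p/K\rceil$. Translate the $j$-th block by $(3j-2)a$. The means then span an interval $[0,R']$ with $R'\le3aK\le R$. In each block $n\asymp(p/K)e^{-a^2/2}\ge e^{a^2/2}$, so $n/a^2$ is large.

On a block's translate of $J$, the other blocks add at most $C(p/K)e^{-2a^2}\le Cn$ to $\lambda$. By \eqref{eq:block}, we still have $\lambda\asymp v\asymp n$ there, and both atoms of the block have posterior mass at least $c$. Hence $V\ge ca^2$, and $|b'|\ge ca^2$ when $a_0$ is large. At least $cn/a$ ranks have $q_k$ in the middle third of this translate. For them $I_k$ lies inside the translate, since $\sqrt n$ is small compared with $n/a$. Lemma~\ref{lem:spread} gives $\var b(z_{(k)})\ge ca^4/n$ for each such rank. Summing over ranks and blocks,
\[
D\ge S\ge cKa^3 .
\]

Every point of $[0,R']$ is within $3a/2$ of an atom carrying at least $p/(4K)$ means, while $\tilde\lambda\le Cp/K$. By \eqref{eq:Q}, $Q\le Ca^2$ on $[0,R']$. Applying \eqref{eq:Xrho} to this interval gives $X\le CKa^2$. For $a_0$ large enough, $X\le D/16$, and \eqref{eq:reduce} gives $\Delta\ge D/2\ge cKa^3$. Together with Step 4 this proves (b).
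\end{proof}

\subsection{The Bootstrap and Dependence}

\begin{proof}[Proof of Corollary~\ref{cor:boot}]
The empirical distribution function of $z$ has mean $F$, which tends to $F_G$. By Hoeffding's inequality and the Borel--Cantelli lemma, the empirical distribution converges weakly to $G*N(0,1)$ almost surely, however the samples for different $p$ are coupled. Corollary~\ref{cor:conj} then gives the limit of $\hat\beta_k$.

The integral $\int_0^1B_G(t)^2dt$ is the Fisher information $\mathcal I(f_G)=\int f_G'^2/f_G$, which lies in $(0,1]$. The inequality of \citet{stam1959} gives $1/\mathcal I(f_G*\phi)\ge1/\mathcal I(f_G)+1$. So the continuous functions $B_G$ and $B_{G*N(0,1)}$ have different $L^2$ norms, and must differ on an interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Here constants may depend on $G$, $t$ and the eigenvalue bound. Let $\bar r=p^{-2}\sum_{i,j}|\Sigma_{ij}|$, and fix $s>0$ with $s^2\le1/2$ and $\Sigma-s^2I$ positive semidefinite. Write $z=\m+\zeta+s\epsilon'$, where $\zeta\sim N(0,\Sigma-s^2I)$ and $\epsilon'\sim N(0,I)$ are independent. With $\phi_s(x)=\phi(x/s)/s$, define
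\[
\hat f(x)=\frac1p\sum_i\phi_s(x-\mu_i-\zeta_i),\qquad\hat g(x)=\frac1p\sum_i(x-\mu_i)\,\phi_s(x-\mu_i-\zeta_i).
\]
Let $\hat F$ be the distribution function of $\hat f$, and $\hat q=\hat F^{-1}(u_k/p)$.

The means of $\hat F,\hat f,\hat g$ are $F,f,-f'$. In each, the $i$-th summand and its derivative are bounded by $C(1+|\zeta_i|)$. By the inequality of \citet{gebelein1941}, the absolute correlation between functions of two jointly normal variables is at most that between the variables. Hence $\hat F(x),\hat f(x),\hat g(x)$ have variance $O(\bar r)$. It follows that $\hat q\to x_0=F_G^{-1}(t)$ and $\hat g(\hat q)/\hat f(\hat q)\to B_G(t)$ in probability.

Choose $\varepsilon>0$ with $F_G(x_0-1)<t-\varepsilon$ and $F_G(x_0+1)>t+\varepsilon$. Let $\Omega$ be the event that $\hat F$ satisfies these two inequalities. By Chebyshev's inequality, $\PP(\Omega^c)=O(\bar r)$. On $\Omega$, for large $p$, we have $|\hat q-x_0|\le1$, and at least $\varepsilon p$ of the points $\mu_i+\zeta_i$ lie within a fixed distance of $x_0$. So $\hat f(\hat q)\ge c$ on $\Omega$.

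Given $\zeta$, apply Theorem~\ref{thm:main} to $z/s$. Use its first inequality for $\epsilon'_{i(k)}$ and its second for $\zeta_{i(k)}$. On $\Omega$ this gives
\[
\E\left[z_{(k)}-\mu_{i(k)}\,\middle|\,\zeta\right]=\frac{\hat g(\hat q)}{\hat f(\hat q)}+O\left(\frac{1+\max_i|\zeta_i|}{p}\right).
\]
The error term tends to zero in mean. On $\Omega$ the ratio is at most $C(1+p^{-1}\sum_i|\zeta_i|)$ in absolute value, and this is bounded in $L^2$. So the expectation of the ratio over $\Omega$ tends to $B_G(t)$. Finally, $\E\max_i(z_i-\mu_i)^2\le C\log(2p)$ under any dependence. By Cauchy--Schwarz, $\Omega^c$ contributes $O(\sqrt{\bar r\log p})=o(1)$ to $\beta_k$.
\end{proof}

\end{document}
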